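\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs,tabularx,geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{\textbf{Hazard Ratios under an Unknown Max-Stable Survival Copula:\\ Identification from One Covariate and Efficient Inference}}
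\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dependent censoring and competing risks with proportional hazards margins, unspecified baselines, and a survival copula that is max-stable but otherwise unknown. Max-stability yields a linear equation for the baselines in which the copula does not appear. In a two-arm study, the hazard ratios of the event and of censoring are then point identified when the difference of their logarithms is smaller in absolute value than the oscillation of the log ratio of the cumulative baselines. Above this threshold they are not, and we give the sharp identified set. Under an observable rank condition, one continuous covariate identifies the coefficients of any number of risks, and for strictly dependent copulas we determine exactly which finite designs do so. No exclusion restriction, limit at time zero, or record of ties is used. For two arms we construct an explicit estimator that is $\sqrt n$-consistent and semiparametrically efficient, and a specification test.
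\end{abstract}

\section{Introduction}

Many survival studies are designed to estimate one number, the hazard ratio between two treatment arms. If censoring depends on the event time, the usual Cox estimate need not converge to it. The observed minimum and its cause do not determine the latent margins \citep{Tsiatis}, and the assumption-free bounds are wide \citep{Peterson}. The margins can be recovered when the copula is known \citep{ZK}, but it seldom is.

Regression structure offers a way to leave the copula unspecified. Heckman and Honor\'e \citep{HH} identify a proportional hazards model when the covariates move the two relative risks over the whole positive quadrant. For mixed proportional hazards, an open set suffices \citep{AvdB}. Both arguments take a limit at time zero. The results of \citep{Lee,LL} for transformation and accelerated failure time models rely on several continuous covariates. With discrete covariates or unrestricted censoring, bounds are available \citep{HLM,WBV}.

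A second line of work uses a parametric copula, together with parametric margins \citep{CVK} or with a Cox event margin and a parametric censoring margin \citep{DVK}. Lo and Wilke \citep{LW} allow a binary covariate and an arbitrary censoring margin within a one-parameter Archimedean family. A third line uses exclusion restrictions \citep{HLW,Akhmedov,SLW}. In particular, Tedesco \citep{Tedesco} identifies a nonparametric Archimedean generator from one covariate, possibly categorical, that has no effect on the event time. None of these results point identifies the effect of a binary treatment that acts on both times when the copula ranges over an infinite-dimensional class.

Our starting point is the work of Gueye, Helali and Wade \citep{GHW}. Within a generalized Cox common-shock model, they show that a dependent survival copula is max-stable exactly when the cumulative hazards share one operational clock. The copula is then of Marshall--Olkin type, and merging ties with events makes the censoring margin unidentified. This raises the question of what max-stability itself identifies, once the common-shock form is dropped and each risk keeps its own clock.

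We show that it can identify treatment effects. The stable-tail dependence function is homogeneous, and the cause-specific hazards measure its derivatives. Euler's identity therefore becomes a linear equation, with observable coefficients, for the reciprocal logarithmic derivatives of the clocks. The equation holds for every max-stable copula and every way of recording ties. With two risks, two arms are enough to solve it. The hazard ratios are then found by comparing the arms at different times, chosen so that the latent cumulative hazards are in the same proportion. Such times exist when the clocks drift far enough apart. The common clock of \citep{GHW} is thus the least favourable case.

The main results are the threshold and sharp identified set for two arms (Theorem~\ref{thm:two}), identification for any number of risks (Theorems~\ref{thm:dose} and~\ref{thm:finite}), and efficient estimation at the parametric rate (Theorems~\ref{thm:clt} and~\ref{thm:eff}). They use only a compact time window that excludes zero. Their price is max-stability and proportional hazards for every risk, so they do not contain the results cited above.

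Several tools are borrowed. The shock representation is that of de Haan \citep{deHaan}. The shares defined below are the choice probabilities of McFadden's generalized extreme-value model \citep{McFadden}. The inequalities between them, and the construction of a convex function from such inequalities, follow revealed-preference theory \citep{Afriat,Varian}. The estimator combines an undersmoothed plug-in step \citep{GM} with regularized weighting of a continuum of restrictions \citep{CF}.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:clocks} identifies the clocks. Section~\ref{sec:ident} treats the hazard ratios. Estimation and testing occupy Sections~\ref{sec:inference} and~\ref{sec:test}, and Section~\ref{sec:conclusion} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

\section{Max-Stable Proportional Hazards and the Observation Scheme}
\label{sec:model}

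\subsection{Latent model}

A \emph{stable-tail dependence function} is a function $\ell$ on $[0,\infty)^d$, homogeneous of order one, such that $e^{-\ell}$ is a joint survival function with unit exponential margins. These functions parametrize the max-stable survival copulas. We use two standard facts \citep{GS}. First,
\begin{equation}\label{eq:spectral}
\ell(y)=\int\max_j(\theta_jy_j)\,\nu(\mathrm d\theta)
\end{equation}
for a finite measure $\nu$ on the unit simplex with $\int\theta_j\dd\nu=1$ for all $j$. Second, for $d=2$, every convex homogeneous function between $\max(y_1,y_2)$ and $y_1+y_2$ is a stable-tail dependence function.

Let $T_1,\dots,T_d$ be latent times, $d\ge2$, and let $X$ be a covariate. The model is
\begin{equation}\label{eq:model}
\Pp(T_1>t_1,\dots,T_d>t_d\mid X=x)
=\exp\bigl\{-\ell\bigl(r_1(x)\Lambda_1(t_1),\dots,r_d(x)\Lambda_d(t_d)\bigr)\bigr\}.
\end{equation}
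The function $\ell$, the clocks $\Lambda_j$ and the relative risks $r_j>0$ are all unknown. The cumulative hazard of $T_j$ is $y_j(t,x)=r_j(x)\Lambda_j(t)$. Dependent censoring is the case $d=2$, with event time $T_1$ and censoring time $T_2$. Products, quotients and exponentials of vectors are taken coordinatewise.

Some statements use the following condition. We call $\ell$ \emph{strictly dependent} if it is $C^d$ on $(0,\infty)^d$ and $(-1)^{|B|-1}\partial_B\ell>0$ there for every nonempty $B\subseteq\{1,\dots,d\}$. Here $\partial_B$ differentiates once in each coordinate of $B$. The Gumbel function $(\sum_jy_j^\alpha)^{1/\alpha}$ with $\alpha>1$ is an example.

\subsection{Observation scheme}

Let $Z=\min_jT_j$. The recorded cause $\Delta$ is any random index with $T_\Delta=Z$. The rule that resolves ties is unknown, and it may be randomized and depend on $X$ and the latent times. The binary scheme of \citep{GHW} is the rule that always records the event.

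Fix a window $I=[\tau_0,\tau_1]\subset(0,\infty)$ with $\tau_0<\tau_1$. The observation $O$ contains $X$, and it contains $(Z,\Delta)$ if $Z\in I$. Otherwise it records only the side of $I$ on which $Z$ falls. Its law is equivalent to the law of $X$ together with
\[
H(t|x)=\Pp(Z>t\mid X=x),\qquad
a_j(t|x)=\frac{\Pp(Z\in\mathrm dt,\ \Delta=j\mid X=x)}{H(t|x)\dd t},\qquad t\in I.
\]
We write $A(t|x)=-\log H(t|x)=\ell(y(t,x))$. Almost-everywhere statements in $(t,x)$ refer to the product of Lebesgue measure and the law of $X$.

\begin{assumption}[Standing regularity]\label{ass:basic}
Each $\Lambda_j$ is locally absolutely continuous and unbounded, with $\Lambda_j(0)=0$ and derivative $\lambda_j>0$ a.e. Moreover, $a_j(t|x)>0$ for every $j$ and a.e.\ $(t,x)$ with $t\in I$.
\end{assumption}

A \emph{completion} is a model of this form, with a tie rule, that generates the true law of $O$. The sharp identified set of a parameter is the set of its values over all completions.

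\section{Max-Stability and the Marginal Clocks}
\label{sec:clocks}

\begin{definition}[Shares]
For $y\in(0,\infty)^d$, let $\Sigma(y)$ be the set of probability vectors $s$ such that
\begin{equation}\label{eq:share}
\ell(\tilde y)\ge\ell(y)\sum_js_j\,\frac{\tilde y_j}{y_j}\qquad\text{for all }\tilde y\in[0,\infty)^d.
\end{equation}
\end{definition}

Equivalently, $s\,\ell(y)/y$ is a subgradient of $\ell$ at $y$. Hence $\Sigma(y)$ is nonempty and convex, depends only on the ray through $y$, and has a closed graph. Where $\ell$ is differentiable, its only element is $(y_j\partial_j\ell(y)/\ell(y))_j$. Set
\begin{equation}\label{eq:wus}
w_j=\frac{\Lambda_j}{\lambda_j},\qquad
u_j(t)=\log\frac{\Lambda_j(t)}{\Lambda_j(\tau_0)}=\int_{\tau_0}^t\frac{\mathrm dt'}{w_j(t')},\qquad
s_j(t|x)=\frac{a_j(t|x)\,w_j(t)}{A(t|x)}.
\end{equation}

\begin{proposition}[Observable Euler identity]\label{prop:euler}
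For every $\ell$ and every tie rule, $s(t|x)\in\Sigma(y(t,x))$ for a.e.\ $(t,x)$. In particular,
\begin{equation}\label{eq:euler}
A(t|x)=\sum_{j=1}^da_j(t|x)\,w_j(t).
\end{equation}
\end{proposition}

We say that the \emph{rank condition} holds at $t$ if the functions $a_1(t|\cdot),\dots,a_d(t|\cdot)$ are linearly independent modulo null sets of the law of $X$. This is a property of the observed law.

\begin{theorem}[Identification of the clocks]\label{thm:clocks}
If the rank condition holds for a.e.\ $t\in I$, then $w$, $u$ and $s$ are point identified on $I$. Thus each clock is identified on $I$ up to a constant factor. This remains true if $\ell$ is allowed to depend on $x$.
\end{theorem}

\begin{remark}[The rank condition]
For a Gumbel copula with $\alpha\ge1$, we have $a_j=r_j^\alpha\Lambda_j^{\alpha-1}\lambda_jA^{1-\alpha}$. The condition then says that the $r_j^\alpha$ are linearly independent. If $r_j(x)=e^{\beta_jx}$, it holds when the $\beta_j$ are distinct and $X$ has at least $d$ support points. For $d=2$ and any copula, part (iii) of the next lemma shows that it holds whenever $r_1(X)/r_2(X)$ is not a.s.\ constant.
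\end{remark}

\begin{lemma}[Comparison of shares]\label{lem:compare}
Let $s\in\Sigma(y)$ and $\tilde s\in\Sigma(\tilde y)$ have positive coordinates. Then $\xi=\{\tilde y/\ell(\tilde y)\}/\{y/\ell(y)\}$ satisfies
\begin{equation}\label{eq:pair}
\sum_js_j\xi_j\le1,\qquad\sum_j\tilde s_j/\xi_j\le1.
\end{equation}
\begin{enumerate}
\item[(i)] If $s=\tilde s$, the only positive solution of \eqref{eq:pair} is $\xi=(1,\dots,1)$.
\item[(ii)] If $d=2$ and $s_1<\tilde s_1$, the set of positive solutions has nonempty interior. Its coordinate projections are $[1,\tilde s_1/s_1]$ and $[\tilde s_2/s_2,1]$.
\item[(iii)] If $d=2$ and $z=\log(y_1/y_2)<\tilde z=\log(\tilde y_1/\tilde y_2)$, then $\logit\tilde s_1-\logit s_1\ge\tilde z-z$.
\end{enumerate}
\end{lemma}

\section{Identification}
\label{sec:ident}

\subsection{One binary covariate}

Let $d=2$, let $X$ take the values $0$ and $1$ with positive probability, and write $r_j(x)=e^{\beta_jx}$. Define
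\[
\gamma=\beta_1-\beta_2,\qquad v=\log(\Lambda_1/\Lambda_2),\qquad\omega=\max_Iv-\min_Iv.
\]
Write $\sigma(t|x)=s_1(t|x)$ for the share of the event. For $p\in[0,1]$, put
\begin{equation}\label{eq:D}
\begin{gathered}
Q_x(t,p)=\log A(t|x)-p\,u_1(t)-(1-p)\,u_2(t),\\
D(p)=\inf_{t\in I}Q_1(t,p)-\inf_{t\in I}Q_0(t,p).
\end{gathered}
\end{equation}
If $\gamma\ne0$, the rank condition holds, so $\sigma$ and $D$ are identified.

\begin{theorem}[Sharp identification with two arms]\label{thm:two}
Let the max-stable copula and the tie rule be arbitrary. If $|\gamma|<\omega$, then $(\beta_1,\beta_2)$ is point identified. If $|\gamma|>\omega$, its sharp identified set has nonempty interior in $\R^2$.

More precisely, let $\gamma\neq0$ and label the arms so that $\gamma>0$. Set $\sigma_0=\esssup_I\sigma(\cdot|0)$ and $\sigma_1=\essinf_I\sigma(\cdot|1)$. Then $\gamma<\omega$ implies $\sigma_1<\sigma_0$, and $\gamma>\omega$ implies $\sigma_1>\sigma_0$.
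\begin{enumerate}
\item[(a)] If $\sigma_1<\sigma_0$, then $\beta$ is identified by
\begin{equation}\label{eq:line}
D(p)=p\beta_1+(1-p)\beta_2,\qquad p\in[\sigma_1,\sigma_0].
\end{equation}
\item[(b)] If $\sigma_1\ge\sigma_0$, let $t_0^*$ maximize and $t_1^*$ minimize $u_1-u_2$ on $I$, and put
\[
\xi_j(b)=\exp\{b_j+u_j(t_1^*)-u_j(t_0^*)\}\,\frac{A(t_0^*|0)}{A(t_1^*|1)}.
\]
The sharp identified set of $\beta$ is
\begin{equation}\label{eq:lens}
\Bigl\{b\in\R^2:\ \sigma_0\xi_1(b)+(1-\sigma_0)\xi_2(b)\le1,\quad
\frac{\sigma_1}{\xi_1(b)}+\frac{1-\sigma_1}{\xi_2(b)}\le1\Bigr\}.
\end{equation}
It is a point if $\sigma_1=\sigma_0$. The sharp interval for $\beta_1$ has length $\log(\sigma_1/\sigma_0)$.
\end{enumerate}
\end{theorem}

\paragraph{Example 1 (Weibull clocks).}
If the true clocks are Weibull with shapes $k_1$ and $k_2$, then $\omega=|k_1-k_2|\log(\tau_1/\tau_0)$. Take shapes $3/2$ and $1$ and a window from month $1$ to month $60$. Both hazard ratios are then identified whenever they differ by a factor less than $\sqrt{60}\approx7.7$. The analyst need not know that the clocks are Weibull.

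\paragraph{Example 2 (Common clock).}
If $\Lambda_1$ and $\Lambda_2$ are proportional, then $\omega=0$, and no pair of unequal hazard ratios is point identified. For independent times with $\Lambda_1=\Lambda_2$ and $e^\beta=(2,1)$, we find $\sigma_0=1/2$ and $\sigma_1=2/3$. The sharp interval for $e^{\beta_1}$ is $[3/2,2]$.

\medskip
Once $u$ and $\beta$ are known, the marginal survival functions on $I$ depend only on the two constants $\Lambda_j(\tau_0)$.

\begin{proposition}[Latent survival functions]\label{prop:scale}
Let $0<|\gamma|<\omega$. The sharp identified set of $(\Lambda_1(\tau_0),\Lambda_2(\tau_0))$ is $[c_1^-,c_1^+]\times[c_2^-,c_2^+]$, where
\[
c_j^-=\esssup_{t\in I,\,x}\frac{s_j(t|x)A(t|x)}{e^{u_j(t)+\beta_jx}},\qquad
c_j^+=\min_{t\in I,\,x}\frac{A(t|x)}{e^{u_j(t)+\beta_jx}}.
\]
If $(Z,\Delta)$ is observed on all of $(0,\infty)$, Assumption~\ref{ass:basic} holds on every window, and $v$ has range $\R$, then both margins and the entire copula are point identified.
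\end{proposition}

\subsection{One continuous covariate}

A continuous covariate removes the threshold, and a single one serves for any number of risks.

\begin{theorem}[Identification from a scalar covariate]\label{thm:dose}
Let $X$ be distributed on an open interval, however short, with a positive density.
\begin{enumerate}
\item[(a)] In the Cox model $r_j(x)=e^{\beta_jx}$, for a.e.\ $(t,x)$,
\begin{equation}\label{eq:dose}
\partial_xA(t|x)=\sum_{j=1}^da_j(t|x)\,w_j(t)\,\beta_j.
\end{equation}
If the rank condition holds on a subset of $I$ of positive measure, then $\beta_1,\dots,\beta_d$ are point identified.
\item[(b)] In the Cox model with $d=2$, both coefficients are point identified without any further condition.
\item[(c)] Let the $r_j$ be unknown locally Lipschitz functions. Suppose that the rank condition holds a.e.\ on $I$ and that $s_1(\cdot|x),\dots,s_d(\cdot|x)$ are linearly independent in $L^2(I)$ for a.e.\ $x$. Then all ratios $r_j(\tilde x)/r_j(x)$ are point identified.
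\end{enumerate}
\end{theorem}

\subsection{Finite designs with any number of risks}

Let $X$ take finitely many values, called arms, each with positive probability, and leave the $r_j$ unrestricted. Assume that the rank condition holds a.e.\ on $I$. The \emph{share path} of arm $x$ is the essential range of $s(\cdot|x)$ on $I$. Join two arms by an edge if their share paths have a common point with positive coordinates. By Theorem~\ref{thm:clocks}, this graph is identified.

\begin{theorem}[Identifying designs]\label{thm:finite}
If $x$ and $\tilde x$ lie in the same connected component, then $r(\tilde x)/r(x)$ is point identified. If they do not, and $\ell$ is strictly dependent, then the sharp identified set of $r(\tilde x)/r(x)$ has nonempty interior in $\R^d$.
\end{theorem}

\begin{remark}[Four or more risks]
By Lemma~\ref{lem:compare}(i), an edge requires $\log\{r(\tilde x)/r(x)\}=u(t)-u(\tilde t)+c\,(1,\dots,1)$ for some $t,\tilde t,c$. Since $u(I)$ is a rectifiable curve, these vectors form a Lipschitz image of a subset of $\R^3$. For $d\ge4$ this is a null set. Under strict dependence, a finite design then identifies the clocks but almost never the hazard ratios.
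\end{remark}

\begin{remark}[The role of max-stability]\label{rem:needed}
Take $d=2$, two arms, a strictly dependent $\ell$, and $\beta\ne0$ with $\beta_1\beta_2\le0$. If completions may use any copula common to both arms, then every coefficient vector near $\beta$ is compatible with the law of $O$, however large $\omega$ is. This is proved in Appendix~\ref{app:finite}.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{Identification of the hazard ratios under an unknown max-stable copula.}
\begin{tabularx}{\textwidth}{llX}
\toprule
Covariate & Risks & Hazard ratios\\
\midrule
Binary & $2$ & point identified if $|\gamma|<\omega$; sharp set \eqref{eq:lens} if $|\gamma|>\omega$\\
Continuous (Cox) & $2$ & always point identified\\
Continuous (Cox) & any & point identified under the rank condition\\
Finite & any & under the rank condition and strict dependence, point identified if and only if the graph is connected\\
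\bottomrule
\end{tabularx}
\end{table}

\section{Inference}
\label{sec:inference}

We return to two risks and two arms, and observe $n$ independent copies of $O$. Let $P$ be their law, $\Pp_n$ their empirical measure, and $q_x=\Pp(X=x)$.

\begin{assumption}[Smooth identified case]\label{ass:smooth}
The hazards $\lambda_1,\lambda_2$ are positive and Lipschitz on $I$, and $v'$ does not vanish there. The function $\ell$ is $C^2$ on $(0,\infty)^2$ with positive first partial derivatives. Finally, $0<|\gamma|<\omega$.
\end{assumption}

By Lemma~\ref{lem:compare}(iii), each $\sigma(\cdot|x)$ is then continuous and strictly monotone. The two ranges intersect in a nondegenerate interval $J$, on which \eqref{eq:line} holds. For $p\in J$, let $t_x(p)$ solve $\sigma(t|x)=p$.

\subsection{Estimation strategy}

Write $H_x=H(\cdot|x)$, $A_x=A(\cdot|x)$ and $\eta_x=-H_x\log H_x$. Let $f(t)$ be the $2\times2$ matrix of subdensities $f_{xj}(t)=H_x(t)a_j(t|x)$. Identity \eqref{eq:euler} gives
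\begin{equation}\label{eq:solve}
w(t)=f(t)^{-1}\eta(t),\qquad\sigma(t|x)=f_{x1}(t)w_1(t)/\eta_x(t).
\end{equation}
Within each arm, estimate $H_x$ by the empirical survival function and $f_{xj}$ by the histogram on $\lceil n^{1/3}\rceil$ equal cells of $I$. Substitution in \eqref{eq:solve}, \eqref{eq:wus} and \eqref{eq:D} yields $\widehat w$, $\widehat\sigma$, $\widehat u$, $\widehat Q_x$ and $\widehat D$. Let $\widehat t_x(p)$ minimize $\widehat Q_x(\cdot,p)$ up to $1/n$. Estimate $J$ by
\[
\widehat J=\bigl[\max_x\inf_I\widehat\sigma(\cdot|x),\ \min_x\sup_I\widehat\sigma(\cdot|x)\bigr].
\]
These quantities are well defined with probability tending to one.

It remains to fit the line \eqref{eq:line} to $\widehat D$. The weights come from the influence function of $D(p)$. With $\kappa_{jx}=(f^{-1})_{jx}/w_j^2$, define the following functions of $O$:
\begin{align*}
U_j(t)&=\frac1{q_X}\Bigl[\kappa_{jX}(Z)w_\Delta(Z)\1_{\{\tau_0\le Z\le t\}}
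-\int_{\tau_0}^t\kappa_{jX}(t')\bigl\{(A_X(t')-1)\1_{\{Z>t'\}}+H_X(t')\bigr\}\dd t'\Bigr],\\
V_x(t)&=-\frac{\1_{\{X=x\}}\{\1_{\{Z>t\}}-H_x(t)\}}{q_x\eta_x(t)},\qquad
\Xi_x(t,p)=V_x(t)-pU_1(t)-(1-p)U_2(t),\\
\psi_p&=\Xi_1(t_1(p),p)-\Xi_0(t_0(p),p).
\end{align*}
Let $\widehat\psi_p$ be the plug-in version of $\psi_p$, with $\widehat t_x(p)$ in place of $t_x(p)$.

Let the points $\widehat p_1<\dots<\widehat p_m$ divide $\widehat J$ into $m+1$ equal parts. Let $\widehat R$ be the $m\times2$ matrix with rows $(\widehat p_k,1-\widehat p_k)$, and set $\widehat{\mathbf D}=(\widehat D(\widehat p_k))_k$ and $\widehat K=(\Pp_n\widehat\psi_{\widehat p_k}\widehat\psi_{\widehat p_l})_{k,l}$. With $m=\lceil\log n\rceil$, the estimator is
\begin{equation}\label{eq:estimator}
\widehat\beta=(\widehat R^\top\widehat W\widehat R)^{-1}\widehat R^\top\widehat W\widehat{\mathbf D},
\qquad\widehat W=(\widehat K+m^{-1}\mathrm{Id})^{-1}.
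\end{equation}
At no step is the copula estimated.

\subsection{Asymptotic normality and efficiency}

Let $S$ be the score for $\beta$ when all other parameters are known. Let $\cH$ be the closed linear span of $\{\psi_p:p\in J\}$ in the space $L^2_0(P)$ of centered square-integrable functions. Denote by $S^*$ the coordinatewise projection of $S$ on $\cH$, and put $\cI=\E[S^*S^{*\top}]$.

\begin{theorem}[Parametric rate]\label{thm:clt}
Under Assumption~\ref{ass:smooth}, $\sup_I|\widehat u-u|=O_P(n^{-1/2})$, the matrix $\cI$ is positive definite, and
\[
\sqrt n(\widehat\beta-\beta)=\sqrt n\,\Pp_n(\cI^{-1}S^*)+o_P(1)\weak N(0,\cI^{-1}).
\]
Moreover, $\widehat R^\top\widehat W\widehat R\to\cI$ in probability.
\end{theorem}

For efficiency we use the tangent set generated by the submodels
\begin{equation}\label{eq:paths}
\beta+\varepsilon b,\qquad q_1+\varepsilon c,\qquad\Lambda_je^{\varepsilon h_j},\qquad
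\ell(y)\exp\{\varepsilon\zeta(\log(y_1/y_2))\}.
\end{equation}
Here $b\in\R^2$, $c\in\R$, $\zeta\in C_c^\infty(\R)$, and $h_j\in C^\infty(I)$ is extended continuously by constants outside $I$.

\begin{theorem}[Semiparametric efficiency]\label{thm:eff}
Let Assumption~\ref{ass:smooth} hold and let $\ell$ be strictly dependent. Then the nuisance tangent space is the orthogonal complement of $\cH$ in $L^2_0(P)$. Consequently $S^*$ is the efficient score, $\cI$ is the efficient information, and $\widehat\beta$ is semiparametrically efficient when both baselines and the copula are unknown.
\end{theorem}

\section{Testing Max-Stable Proportional Hazards}
\label{sec:test}

The model requires the observable function $D$ to be affine on $J$. The residuals of the fitted line therefore give a joint test of max-stability, proportional hazards, and equality of the copula in the two arms.

\begin{theorem}[Null limit]\label{thm:test}
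Let Assumption~\ref{ass:smooth} hold and fix $m\ge3$. Then $\widehat K$ is invertible with probability tending to one, and
\[
n\min_{b\in\R^2}(\widehat{\mathbf D}-\widehat Rb)^\top\widehat K^{-1}(\widehat{\mathbf D}-\widehat Rb)\weak\chi^2_{m-2}.
\]
\end{theorem}

The proof exhibits laws arbitrarily close to $P$ for which $D$ is not affine, so the restriction is refutable. We do not claim consistency against every alternative.

\section{Conclusion and Discussion}
\label{sec:conclusion}

In \citep{GHW}, max-stability comes with a common clock, and identification depends on whether ties are recorded. In the full max-stable class with a covariate, the decisive quantity is the drift between the clocks. When it exceeds the difference of the log hazard ratios, an ordinary two-arm study identifies both effects under any tie rule. Under smoothness it also estimates them efficiently at the parametric rate.

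The results have limits. Max-stable copulas cannot express negative dependence, and the hazard ratios are identified under a copula that does not vary with the covariate. The asymptotics are pointwise. They do not cover $\gamma=0$, where the system \eqref{eq:solve} is singular, and they are not uniform near $\gamma=0$ or $|\gamma|=\omega$. We have not studied finite-sample performance, or estimation with a continuous covariate.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:euler} and Theorem~\ref{thm:clocks}}

Fix $x$ and write $y(t)=y(t,x)$. Let $(\Gamma_i,\theta_i)$ be a Poisson process with intensity Lebesgue measure on $(0,\infty)$ times $\nu$. Let $T_j$ be the first time at which $\theta_{ij}y_j(t)\ge\Gamma_i$ for some $i$. By \eqref{eq:spectral}, this vector has the law \eqref{eq:model}. Draw $\Delta$ from its conditional law given the latent times and $X=x$.

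Put $m_\theta(t)=\max_j\theta_jy_j(t)$, which is strictly increasing and locally absolutely continuous. The times $m_{\theta_i}^{-1}(\Gamma_i)$, marked by $\theta_i$, form a Poisson process with intensity $m_\theta'(t)\dd t\,\nu(\mathrm d\theta)$. Its first time is $Z$. If $\Theta$ is the corresponding mark, then
\[
\Pp(Z\in\mathrm dt,\ \Theta\in\mathrm d\theta)=H(t|x)\,m_\theta'(t)\dd t\,\nu(\mathrm d\theta).
\]
Almost surely, $T_j=Z$ exactly when $j$ maximizes $\Theta_jy_j(Z)$. Hence $\pi_j(t,\theta)=\Pp(\Delta=j\mid Z=t,\Theta=\theta)$ can be chosen to vanish unless $j$ maximizes $\theta_jy_j(t)$. For such $j$, the function $m_\theta-\theta_jy_j$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero whenever it exists. By Fubini's theorem, for a.e.\ $t$,
\begin{equation}\label{eq:subgradient}
a_j(t|x)=r_j(x)\lambda_j(t)\,g_j,\qquad g_j=\int\theta_j\pi_j(t,\theta)\,\nu(\mathrm d\theta).
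\end{equation}
By \eqref{eq:spectral}, $\sum_jg_j\tilde y_j\le\ell(\tilde y)$ for all $\tilde y$, with equality at $\tilde y=y(t)$. Since $s_j(t|x)=g_jy_j(t)/\ell(y(t))$, this proves the proposition.

Under the rank condition, \eqref{eq:euler} has at most one solution $w(t)$, and \eqref{eq:wus} then determines $u$ and $s$. The argument above treats each $x$ separately, so $\ell$ may depend on $x$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

The inequalities \eqref{eq:pair} are \eqref{eq:share} at $y$ and at $\tilde y$.

(i) By Cauchy--Schwarz, $(\sum_js_j\xi_j)(\sum_js_j/\xi_j)\ge1$, with equality only for constant $\xi$. By \eqref{eq:pair}, equality holds and the constant is one.

(ii) Given $\xi_1$, the constraints read $s_2\xi_2\le1-s_1\xi_1$ and $\tilde s_2/\xi_2\le1-\tilde s_1/\xi_1$. They are solvable if and only if both right sides are positive and
\[
0\le(1-s_1\xi_1)(1-\tilde s_1/\xi_1)-s_2\tilde s_2=(\xi_1-1)(\tilde s_1-s_1\xi_1)/\xi_1.
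\]
This inequality means $\xi_1\in[1,\tilde s_1/s_1]$, and on that interval both right sides are positive. Inside the interval the inequality is strict, so the solution set has nonempty interior. The same computation with the coordinates exchanged gives the second projection.

(iii) We have $\xi_1/\xi_2=e^{\tilde z-z}>1$. If $\tilde s_1\le s_1$, then (i), or (ii) with the coordinates exchanged, would give $\xi_1\le1\le\xi_2$. So $s_1<\tilde s_1$, and (ii) gives $\xi_1/\xi_2\le(\tilde s_1/s_1)/(\tilde s_2/s_2)$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

We first show how to build completions. For an index $i=(t,x)\in I\times\{0,1\}$, write $A(i)$ and $s(i)$ for the true values. Given $b\in\R^2$, put
\[
y^b(i)=e^{bx}\Lambda(t),\qquad L_i(y)=A(i)\sum_js_j(i)\,y_j/y^b_j(i).
\]

\begin{lemma}\label{lem:realize}
Suppose that $L_i(y^b(k))\le A(k)$ for all $i$ in a set $E$ of full measure and all $k$. Then there exist $c_1,c_2>0$ with
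\[
\esssup_i\frac{A(i)s_j(i)}{y_j^b(i)}\le c_j\le\min_k\frac{A(k)}{y_j^b(k)}.
\]
For any such $c$, there is a completion with coefficients $b$ and clocks $c_j\Lambda_j$.
\end{lemma}

\begin{proof}
Keeping only the $j$th term of $L_i(y^b(k))$ shows that $c_j$ exists. Remove a null set from $E$ so that $A(i)s_j(i)/y_j^b(i)\le c_j$ on $E$, and define
\[
\tilde\ell(y)=\max\Bigl\{y_1,\ y_2,\ \sup_{i\in E}L_i(y/c)\Bigr\}.
\]
This function is convex and homogeneous and lies between $\max(y_1,y_2)$ and $y_1+y_2$. It is therefore a stable-tail dependence function. We have $\tilde\ell(cy^b(i))=A(i)$ on $E$, and hence everywhere by continuity. For $i\in E$, the bound $\tilde\ell\ge L_i(\cdot/c)$ says that $s(i)$ is a share vector of $\tilde\ell$ at $cy^b(i)$.

It remains to choose the tie rule. At a tie at time $t$ in arm $x$, record cause $1$ with probability $\alpha(t,x)$. If $\tilde\nu$ represents $\tilde\ell$ and $y=cy^b(i)$, then \eqref{eq:subgradient} gives
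\[
g_1=\int\theta_1\bigl(\1_{\{\theta_1y_1>\theta_2y_2\}}+\alpha\1_{\{\theta_1y_1=\theta_2y_2\}}\bigr)\dd\tilde\nu.
\]
As $\alpha$ runs over $[0,1]$, this moves affinely from the left to the right partial derivative of $\tilde\ell$ in $y_1$. A measurable choice of $\alpha$ thus produces the share $s(i)$. Since $a_j=s_jA/w_j$, the law of $O$ is reproduced.
\end{proof}

\emph{The case $\gamma=0<\omega$.} The convex function $\ell$ is differentiable outside countably many rays. The derivative of $v$ vanishes a.e.\ on the preimage of a countable set, and $v$ is absolutely continuous and nonconstant. So $\ell$ is differentiable at $\Lambda(t)$ for $t$ in a set of positive measure. For a.e.\ such $t$ we have $s(t|0)=s(t|1)$, and the rank condition fails. By Lemma~\ref{lem:compare}(iii), every completion must have $\gamma=0$. Homogeneity then gives $\beta_1=\beta_2=\log\{A(t|1)/A(t|0)\}$.

\emph{The threshold.} From now on $\gamma>0$. Lemma~\ref{lem:compare}(iii) gives $\sigma(t|1)>\sigma(t|0)$ a.e. Hence the rank condition holds, and all completions have the same $u$ and $s$. If $\gamma<\omega$, then $v(\tilde t)+\gamma<v(t)$ on a nonempty open set of pairs $(t,\tilde t)$. For a.e.\ such pair, $\sigma_1\le\sigma(\tilde t|1)<\sigma(t|0)\le\sigma_0$. If $\gamma>\omega$, then $\logit\sigma(\tilde t|1)-\logit\sigma(t|0)\ge\gamma-\omega$ for a.e.\ pair, so $\sigma_1>\sigma_0$.

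\emph{Part (a).} Work in an arbitrary completion. Since $\Sigma$ has a closed graph and nonempty convex values, $\bigcup_{t\in I}\Sigma(y(t,x))$ is compact and connected. It therefore contains $(p,1-p)$ for every $p$ between the essential bounds of $\sigma(\cdot|x)$. As $\sigma(\cdot|1)>\sigma(\cdot|0)$, this applies in both arms to every $p\in[\sigma_1,\sigma_0]$.

If $(p,1-p)\in\Sigma(y)$, then \eqref{eq:share} and the concavity of the logarithm show that $y$ minimizes
\[
\tilde y\longmapsto\log\ell(\tilde y)-p\log\tilde y_1-(1-p)\log\tilde y_2
\]
over $(0,\infty)^2$. Thus both arms attain the same minimum $C(p)$. Since $\log y_j(t,x)=u_j(t)+\beta_jx+\log\Lambda_j(\tau_0)$,
\[
\inf_IQ_x(\cdot,p)=C(p)+p\{\beta_1x+\log\Lambda_1(\tau_0)\}+(1-p)\{\beta_2x+\log\Lambda_2(\tau_0)\}.
\]
Subtracting the two arms gives \eqref{eq:line}. Two values of $p$ determine $\beta$.

\emph{Part (b), necessity.} Here $0<\sigma_0\le\sigma_1<1$. In any completion, the argument above shows that $(\sigma_0,1-\sigma_0)\in\Sigma(y(t,0))$ for some $t\in I$. If $v(t)<v(t_0^*)$, Lemma~\ref{lem:compare}(iii) would give $\sigma(\cdot|0)>\sigma_0$ a.e.\ near $t_0^*$, which is impossible. Hence $(\sigma_0,1-\sigma_0)\in\Sigma(y(t_0^*,0))$. In the same way, $(\sigma_1,1-\sigma_1)\in\Sigma(y(t_1^*,1))$. Now \eqref{eq:pair} places the coefficients in \eqref{eq:lens}.

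\emph{Part (b), sufficiency.} Let $b$ belong to \eqref{eq:lens}. Adjoin two indices $i_x=(t_x^*,x)$ carrying the shares $(\sigma_x,1-\sigma_x)$, and put $z(i)=\log\{y_1^b(i)/y_2^b(i)\}$. Discard the null set of other indices at which Proposition~\ref{prop:euler} or the bounds $\sigma(t|0)\le\sigma_0$ and $\sigma(t|1)\ge\sigma_1$ fail.

Within one arm, the ratios $y^b(k)/y^b(i)$ do not depend on $b$. So $L_i(y^b(k))\le A(k)$ for all $k$ in the arm of $i$, by \eqref{eq:share} in the true model. The two constraints in \eqref{eq:lens} are the same inequality for $(i,k)=(i_0,i_1)$ and $(i_1,i_0)$. By Lemma~\ref{lem:compare}, they imply $\xi_1(b)\ge1\ge\xi_2(b)$, and so $z(i_0)\le z(i_1)$.

Suppose that $i$ and $k$ satisfy the inequality in both directions, with $z(i)\le z(k)$ and $s_1(i)\le s_1(k)$. Then, with $z=\log(y_1/y_2)$,
\begin{equation}\label{eq:cross}
L_i\le L_k\ \text{ on }\{z\ge z(k)\},\qquad L_k\le L_i\ \text{ on }\{z\le z(i)\}.
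\end{equation}
Indeed, $(L_k-L_i)(e^z,1)$ is affine in $e^z$, nonpositive at $z(i)$ and nonnegative at $z(k)$. If these two points coincide, it vanishes there and its slope has the sign of $s_1(k)-s_1(i)$.

For $i$ in arm $0$ and $k$ in arm $1$, we have $z(i)\le z(i_0)\le z(i_1)\le z(k)$. Applying \eqref{eq:cross} twice gives
\[
L_i(y^b(k))\le L_{i_0}(y^b(k))\le L_{i_1}(y^b(k))\le A(k).
\]
For $i$ in arm $1$ and $k$ in arm $0$, the second half of \eqref{eq:cross} gives the same conclusion. Lemma~\ref{lem:realize} now provides a completion with coefficients $b$. The statements on the size of \eqref{eq:lens} follow from Lemma~\ref{lem:compare}(i) and (ii). \qed

\subsection{Proof of Proposition~\ref{prop:scale}}

In every completion, $s_j\ell(y)\le y_j\le\ell(y)$. The first inequality is \eqref{eq:share} at the $j$th unit vector. This gives the bounds, and Lemma~\ref{lem:realize} with $b=\beta$ attains every point of the rectangle.

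The definitions imply $c_j^-\ge c_j^+\esssup s_j$. If $v$ has range $\R$, Lemma~\ref{lem:compare}(iii) shows that $\esssup s_j\to1$ for $j=1,2$ as the window grows to $(0,\infty)$. For fixed $t$, the ratio of the upper to the lower bound on $\Lambda_j(t)$ therefore tends to one, and both clocks are identified. Finally, $A(t|0)=\ell(\Lambda(t))$ determines $\ell$ on every interior ray. \qed

\subsection{Proof of Theorem~\ref{thm:dose}}

By Proposition~\ref{prop:euler}, for a.e.\ $(t,x)$ the function
\[
\tilde x\longmapsto A(t|\tilde x)-A(t|x)\sum_js_j(t|x)\,r_j(\tilde x)/r_j(x)
\]
is nonnegative and vanishes at $x$. The functions $A(t|\cdot)$ and $r_j$ are locally Lipschitz, so they are differentiable a.e. Hence
\begin{equation}\label{eq:envelope}
\partial_x\log A(t|x)=\sum_js_j(t|x)\,(\log r_j)'(x)\qquad\text{a.e.}
\end{equation}
The left side is identified, because $A(t|\cdot)$ is continuous and $X$ has a positive density.

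(a) In the Cox model, \eqref{eq:envelope} is \eqref{eq:dose}. For a.e.\ $t$ at which the rank condition holds, \eqref{eq:euler} determines $w_j(t)>0$ and \eqref{eq:dose} determines $w_j(t)\beta_j$.

(b) If some completion has $\beta_1\ne\beta_2$, then the rank condition holds a.e.\ by Lemma~\ref{lem:compare}(iii), and (a) applies. Otherwise every completion has $\beta_1=\beta_2=\partial_x\log A$.

(c) Theorem~\ref{thm:clocks} identifies $s$. For a.e.\ $x$, linear independence in $t$ and \eqref{eq:envelope} determine $(\log r_j)'(x)$. Integration gives the ratios. \qed

\subsection{Proof of Theorem~\ref{thm:finite} and Remark~\ref{rem:needed}}
\label{app:finite}

\begin{lemma}\label{lem:perturb}
Let $\ell$ be strictly dependent and let $C$ be a compact subset of the open simplex. Let $\ell_\varepsilon$ be homogeneous of order one, $C^d$ on $(0,\infty)^d$, and equal to $\ell$ outside the cone over $C$. Suppose that $\ell_\varepsilon\to\ell$ uniformly on $C$, together with all derivatives up to order $d$. Then $\ell_\varepsilon$ is a strictly dependent stable-tail dependence function for small $\varepsilon$.
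\end{lemma}

\begin{proof}
For small $\varepsilon$, the inequalities $(-1)^{|B|-1}\partial_B\ell_\varepsilon>0$ and $\ell_\varepsilon\ge\ell/2$ hold on $C$. By homogeneity they hold on $(0,\infty)^d$. Summing over the partitions $\mathcal P$ of $\{1,\dots,d\}$,
\[
(-1)^d\partial_1\cdots\partial_d\,e^{-\ell_\varepsilon}
=e^{-\ell_\varepsilon}\sum_{\mathcal P}\prod_{B\in\mathcal P}(-1)^{|B|-1}\partial_B\ell_\varepsilon>0.
\]
The function $e^{-\ell_\varepsilon}$ is continuous on $[0,\infty)^d$, agrees with $e^{-\ell}$ on the boundary, and tends to zero when any coordinate tends to infinity. It is therefore a survival function with unit exponential margins.
\end{proof}

Suppose that the share paths of $x$ and $\tilde x$ contain a common positive vector $s^*$. Consider any two completions. They have the same $u$ and $s$. Choose times $t_k$ at which Proposition~\ref{prop:euler} holds in both, with $s(t_k|x)\to s^*$ and $t_k\to t\in I$. Then $s^*\in\Sigma(y(t,x))$ in both completions. Choose $\tilde t$ for $\tilde x$ in the same way. By Lemma~\ref{lem:compare}(i), both completions satisfy
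\[
\frac{r_j(\tilde x)}{r_j(x)}=\frac{A(\tilde t|\tilde x)}{A(t|x)}\,e^{u_j(t)-u_j(\tilde t)}.
\]
Multiplying along a path of the graph proves the first claim.

Now let $\ell$ be strictly dependent, and suppose that the component $\mathcal X_1$ of $\tilde x$ does not contain $x$. The share is a positive continuous function of the ray. Hence the rays visited by the arms in $\mathcal X_1$, and those visited by the other arms, form disjoint compact subsets of the open simplex. Choose a smooth function $\chi$, homogeneous of order zero, that equals one near the first set and vanishes near the second set and near the boundary. For $\varepsilon\in\R^d$, put
\begin{equation}\label{eq:glue}
\ell_\varepsilon(y)=\ell(y)+\chi(y)\{\ell(e^{-\varepsilon}y)-\ell(y)\}.
\end{equation}
By Lemma~\ref{lem:perturb}, this is a stable-tail dependence function for small $\varepsilon$. Multiply $r$ by $e^\varepsilon$ on $\mathcal X_1$ and leave it unchanged elsewhere. In every arm, the joint survival function is then unchanged near $\{(t,\dots,t):t\in I\}$. Its values and first derivatives there determine the law of $O$. So $e^\varepsilon r(\tilde x)/r(x)$ belongs to the identified set for all small $\varepsilon$.

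In the setting of Remark~\ref{rem:needed}, the arcs $y(I,0)$ and $y(I,1)$ are disjoint. Indeed, the coordinates of $u(t)-u(\tilde t)$ are both zero or have the same strict sign, so this vector cannot equal $\beta$. Use \eqref{eq:glue} with $\chi\in C_c^\infty((0,\infty)^2)$ equal to one near the second arc and zero near the first. For small $\varepsilon$, the function $e^{-\ell_\varepsilon}$ has a positive mixed derivative and agrees with $e^{-\ell}$ outside a compact set. It is a survival function with unit exponential margins. With coefficients $\beta+\varepsilon$, it generates the same law of $O$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Under Assumption~\ref{ass:smooth}, the functions $f$, $f^{-1}$, $w$, $1/w$ and $\kappa$ are Lipschitz on $I$, and $H_x$ is bounded away from zero and one. Put $G(z)=\log\ell(e^z,1)$ and $z_x(t)=v(t)+\gamma x$. Then $\sigma(t|x)=G'(z_x(t))$, and $Q_x(t,p)$ equals $G(z_x(t))-pz_x(t)$ plus a term free of $t$. Lemma~\ref{lem:compare}(iii) gives $G''\ge G'(1-G')>0$. Since $|v'|$ is bounded below, $t_x$ is Lipschitz on $J$ and, for some $c>0$,
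\begin{equation}\label{eq:growth}
Q_x(t,p)-Q_x(t_x(p),p)\ge c\,|t-t_x(p)|^2,\qquad t\in I,\ p\in J.
\end{equation}

\emph{Step 1: pathwise derivatives.} Formulas \eqref{eq:solve}, \eqref{eq:wus} and \eqref{eq:D} define $u$ and $D$ for every law of $O$ whose density is uniformly close to that of $P$. Differentiating them in a direction $(\dot f,\dot H)$ gives
\begin{equation}\label{eq:linear}
\dot u_j(t)=\sum_x\int_{\tau_0}^t\kappa_{jx}\Bigl\{\sum_kw_k\dot f_{xk}-(A_x-1)\dot H_x\Bigr\}\dd t',
\qquad(\log A_x)^{\boldsymbol\cdot}=-\dot H_x/\eta_x.
\end{equation}
The functions $U_j(t)$ and $V_x(t)$ are bounded and have mean zero given $X$. For $U_j$ this follows from $\sum_kf_{xk}w_k=A_xH_x$.

Consider a path of laws whose densities are uniformly differentiable at $P$, with score $g$. By \eqref{eq:linear}, the derivatives of $u_j(t)$ and $\log A_x(t)$ are $\E[U_j(t)g]$ and $\E[V_x(t)g]$. These derivatives are uniform in $t$ and continuous in $t$. The minimizer in \eqref{eq:growth} is unique, so the derivative of the minimum is the derivative of $Q_x$ at $t_x(p)$. Therefore
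\begin{equation}\label{eq:pathwise}
\dot D(p)=\E[\psi_p\,g],\qquad p\in J.
\end{equation}
Apply this to the paths that vary only $\beta$. By \eqref{eq:line}, for $p$ in the interior of $J$,
\begin{equation}\label{eq:design}
\E[\psi_pS^{*\top}]=\E[\psi_pS^\top]=(p,1-p).
\end{equation}
This extends to all of $J$, because $p\mapsto\psi_p$ is continuous in $L^2(P)$. If $b^\top S^*=0$, then $pb_1+(1-p)b_2=0$ on $J$, so $b=0$. Thus $\cI$ is positive definite.

\emph{Step 2: expansion of the criterion.} We use the following consequence of the oscillation theorem of Stute \citep{Stute}. Let $F$ have a bounded density on $I$, let $\widehat F$ be its empirical version, and let $\delta\asymp n^{-a}$ with $0<a<1$. Then
\begin{equation}\label{eq:stute}
\sup_{t,\tilde t\in I,\ |t-\tilde t|\le\delta}|(\widehat F-F)(t)-(\widehat F-F)(\tilde t)|=O_P\bigl(\sqrt{\delta\log n/n}\bigr).
\end{equation}
It applies within each arm to $H_x$ and to $F_{xj}(t)=\int_{\tau_0}^tf_{xj}$. The histogram $\widehat f_{xj}$ is the derivative of the linear interpolant $\overline F_{xj}$ of $\widehat F_{xj}$ at the cell boundaries. Since $f$ is Lipschitz, \eqref{eq:stute} with $a=1/3$ gives
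\[
\|\widehat f-f\|_\infty=O_P(n^{-1/3}\sqrt{\log n}),\qquad
\|\overline F-\widehat F\|_\infty=O_P(n^{-2/3}\sqrt{\log n}).
\]
In addition, $\|\widehat H-H\|_\infty$ and $\|\widehat F-F\|_\infty$ are $O_P(n^{-1/2})$.

By Taylor's formula, $\widehat u_j-u_j$ equals \eqref{eq:linear} in the direction $(\widehat f-f,\widehat H-H)$, up to a uniform error $O_P(n^{-2/3}\log n)$. The coefficients $\kappa_{jx}w_k$ are Lipschitz. Integration by parts therefore lets us replace $\widehat f_{xk}\dd t=\mathrm d\overline F_{xk}$ by $\mathrm d\widehat F_{xk}$ within the same error. The resulting linear term is uniformly $O_P(n^{-1/2})$. It differs from $\Pp_nU_j(t)$ by $O_P(1/n)$, the cost of replacing the empirical arm frequencies by $q_x$. This proves the claim on $\widehat u$. Expanding $\log\widehat A_x$ as well, we obtain
\begin{equation}\label{eq:Qexp}
\widehat Q_x(t,p)-Q_x(t,p)=\Pp_n\Xi_x(t,p)+O_P(n^{-2/3}\log n)
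\end{equation}
uniformly in $(t,p)$.

The linear term is affine in $p$, with coefficients that are uniformly $O_P(n^{-1/2})$. By \eqref{eq:stute} and another integration by parts, its oscillation over time intervals of length $n^{-2/9}$ is $O_P(n^{-11/18}\sqrt{\log n})=O_P(n^{-3/5})$.

\emph{Step 3: expansion of $\widehat{\mathbf D}$.} Let $p_1,\dots,p_m$ divide $J$ into $m+1$ equal parts. Let $R$ be the corresponding design matrix, $\Psi=(\psi_{p_k})_k$ and $K=\E[\Psi\Psi^\top]$. Step~2 gives $\max_k|\widehat p_k-p_k|=O_P(n^{-1/4})$. Since $m=O(\log n)$, all $\widehat p_k$ lie in $J$ with probability tending to one. By \eqref{eq:growth} and \eqref{eq:Qexp}, both $\widehat t_x(\widehat p_k)$ and $t_x(\widehat p_k)$ are within $O_P(n^{-1/4})$ of $t_x(p_k)$, uniformly in $k$.

Up to $1/n$, the difference $\inf\widehat Q_x(\cdot,\widehat p_k)-\inf Q_x(\cdot,\widehat p_k)$ lies between the values of $(\widehat Q_x-Q_x)(\cdot,\widehat p_k)$ at these two times. The oscillation bound and \eqref{eq:line} therefore yield
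\begin{equation}\label{eq:Dexp}
\|\widehat{\mathbf D}-\widehat R\beta-\Pp_n\Psi\|_\infty=O_P(n^{-3/5}).
\end{equation}

Next, $\widehat\psi_{\widehat p_k}-\psi_{p_k}$ is uniformly $O_P(n^{-1/4})$, except at observations whose time lies between $\widehat t_x(\widehat p_k)$ and $t_x(p_k)$ for some $x$. There it is $O_P(1)$. Such observations form a fraction $O_P(n^{-1/4})$ of the sample, uniformly in $k$. Chebyshev's inequality bounds the largest entry of $\Pp_n\Psi\Psi^\top-K$ by $O_P(mn^{-1/2})$. Hence
\begin{equation}\label{eq:Kexp}
\max_{k,l}|\widehat K_{kl}-K_{kl}|=O_P(n^{-1/4}).
\end{equation}

\emph{Step 4: the weights.} Put $W=(K+m^{-1}\mathrm{Id})^{-1}$ and $S_m=R^\top W\Psi$. By \eqref{eq:design}, $R=\E[\Psi S^{*\top}]$. So for $b\in\R^2$, the vector $\alpha=WRb$ minimizes
\[
\|b^\top S^*-\alpha^\top\Psi\|_{L^2(P)}^2+m^{-1}|\alpha|^2.
\]
This minimum tends to zero as $m\to\infty$. To see this, approximate $b^\top S^*\in\cH$ by a fixed finite combination of the $\psi_p$, and move each $p$ to its nearest grid point. It follows that $S_m\to S^*$ in $L^2(P)$, and that $R^\top WR=\E[S_mS^{*\top}]\to\cI$.

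The operator norms of $W$ and $\widehat W$ are at most $m=O(\log n)$. By \eqref{eq:Kexp} and the bound on $\widehat p_k-p_k$, replacing $(\widehat R,\widehat W)$ by $(R,W)$ changes $\widehat R^\top\widehat W$ and $\widehat R^\top\widehat W\widehat R$ by $O_P(n^{-1/5})$. Also $|\Pp_n\Psi|=O_P(\sqrt{m/n})$. Inserting \eqref{eq:Dexp} in \eqref{eq:estimator} gives
\[
\widehat\beta-\beta=(R^\top WR)^{-1}\Pp_nS_m+o_P(n^{-1/2})=\cI^{-1}\Pp_nS^*+o_P(n^{-1/2}).
\]
The central limit theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

By Lemma~\ref{lem:perturb}, the paths \eqref{eq:paths} stay in the model for small $\varepsilon$. Their densities are uniformly differentiable. When $b=0$, the value $D(p)$ is locally constant in $\varepsilon$ for each interior point $p$ of $J$. By \eqref{eq:pathwise}, nuisance scores are therefore orthogonal to $\cH$. We must show that they are dense in $\cH^\perp$. Centered functions of $X$ are scores for $q_1$, so it suffices to treat $g\in L^2(P)$ with $\E[g\mid X]=0$.

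\emph{A norm bound.} For such a $g$, define $h_j^g(t)=\E[U_j(t)g]$ and $l_x^g(t)=\E[V_x(t)g]$. Set
\[
\dot f_{xj}(t)=g(x,t,j)f_{xj}(t),\qquad\dot H_x(t)=\E[g\1_{\{Z>t\}}\mid X=x].
\]
Then $h^g$ and $l^g$ are given by \eqref{eq:linear}. They belong to the Sobolev space $W^{1,2}(I)$, and $h^g(\tau_0)=0$. Rearranging \eqref{eq:linear} gives $\dot H_x=-\eta_xl_x^g$ and
\[
\dot f_{x1}+\dot f_{x2}=(\eta_xl_x^g)',\qquad
w_1\dot f_{x1}+w_2\dot f_{x2}=\sum_jf_{xj}w_j^2(h_j^g)'-(A_x-1)\eta_xl_x^g.
\]
Since $v'=1/w_1-1/w_2$ does not vanish, this system for $\dot f_x$ is uniformly invertible. On $\{Z<\tau_0\}$ and $\{Z>\tau_1\}$, the values of $g$ in arm $x$ are $-\dot H_x(\tau_0)/\{1-H_x(\tau_0)\}$ and $\dot H_x(\tau_1)/H_x(\tau_1)$. Consequently, with $C$ independent of $g$,
\begin{equation}\label{eq:below}
\|g\|_{L^2(P)}\le C\,\|(h^g,l^g)\|_{W^{1,2}(I)}.
\end{equation}

\emph{Approximation.} Now let $g\perp\cH$, and put
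\[
\rho_x=l_x^g-\sigma(\cdot|x)h_1^g-\{1-\sigma(\cdot|x)\}h_2^g\in W^{1,2}(I).
\]
Orthogonality means that $\rho_1(t_1(p))=\rho_0(t_0(p))$ for $p\in J$. Each $z_x$ is a $C^1$ diffeomorphism onto its image, and $z_x(t_x(p))=(G')^{-1}(p)$. So $\rho_0\circ z_0^{-1}$ and $\rho_1\circ z_1^{-1}$ agree on $z_0(I)\cap z_1(I)$. They are thus restrictions of a single function $\zeta\in W^{1,2}(z_0(I)\cup z_1(I))$.

Choose smooth $h^{(k)}\to h^g$ with $h^{(k)}(\tau_0)=0$, and $\zeta^{(k)}\in C_c^\infty(\R)$ with $\zeta^{(k)}\to\zeta$, both in $W^{1,2}$. Let $g_k$ be the score of \eqref{eq:paths} in the direction $(0,0,h^{(k)},\zeta^{(k)})$. Differentiating $u$ and $\log A$ along this path gives
\[
h^{g_k}=h^{(k)},\qquad
l_x^{g_k}=\sigma(\cdot|x)h_1^{(k)}+\{1-\sigma(\cdot|x)\}h_2^{(k)}+\zeta^{(k)}\circ z_x.
\]
These converge to $(h^g,l^g)$ in $W^{1,2}$. Applying \eqref{eq:below} to $g_k-g$ shows that $g_k\to g$.

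The nuisance tangent space is therefore $\cH^\perp$, and the efficient score is the projection $S^*$ of $S$ on $\cH$. An estimator that is asymptotically linear with the efficient influence function is regular and efficient \citep[Lemmas 25.23 and 25.25]{vdV}. By Theorem~\ref{thm:clt}, $\widehat\beta$ is such an estimator. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

We first show that $K$ is nonsingular. Let $\zeta$ be smooth. Leave arm $0$ unchanged, and in arm $1$ set
\[
A^\varepsilon=A_1e^{\varepsilon\zeta\circ z_1},\qquad
\sigma^\varepsilon=\sigma(\cdot|1)+\varepsilon\zeta'\circ z_1,\qquad
a_1^\varepsilon=\frac{A^\varepsilon\sigma^\varepsilon}{w_1},\qquad
a_2^\varepsilon=\frac{A^\varepsilon(1-\sigma^\varepsilon)}{w_2}.
\]
Since $z_1'=1/w_1-1/w_2$, we have $a_1^\varepsilon+a_2^\varepsilon=(A^\varepsilon)'$. For small $\varepsilon$ these hazards are positive. They define a law of $O$ that satisfies \eqref{eq:euler} with the same $w$. By \eqref{eq:pathwise}, its score $g$ satisfies $\E[\psi_pg]=\dot D(p)=\zeta((G')^{-1}(p))$. These values can be prescribed freely at $p_1,\dots,p_m$, so the $\psi_{p_k}$ are linearly independent.

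The bounds \eqref{eq:Dexp} and \eqref{eq:Kexp} also hold for fixed $m$. They give $\sqrt n(\widehat{\mathbf D}-\widehat R\beta)\weak N(0,K)$ and $\widehat K\to K$ in probability, while $\widehat R\to R$. The statistic therefore converges to the squared distance of a standard normal vector in $\R^m$ from the two-dimensional range of $K^{-1/2}R$. This has the $\chi^2_{m-2}$ law. \qed

\begin{thebibliography}{99}\small

\bibitem{AvdB} J.~H. Abbring and G.~J. van den Berg. The identifiability of the mixed proportional hazards competing risks model. \emph{J. R. Stat. Soc. B} 65 (2003), 701--710.

\bibitem{Afriat} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{Internat. Econom. Rev.} 8 (1967), 67--77.

\bibitem{Akhmedov} I. Akhmedov. Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866, 2026.

\bibitem{CF} M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16 (2000), 797--834.

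\bibitem{CVK} C. Czado and I. Van Keilegom. Dependent censoring based on parametric copulas. \emph{Biometrika} 110 (2023), 721--738.

\bibitem{deHaan} L. de Haan. A spectral representation for max-stable processes. \emph{Ann. Probab.} 12 (1984), 1194--1204.

\bibitem{DVK} N.~W. Deresa and I. Van Keilegom. Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.} 119 (2024), 1044--1054.

\bibitem{GM} L. Goldstein and K. Messer. Optimal plug-in estimators for nonparametric functional estimation. \emph{Ann. Statist.} 20 (1992), 1306--1328.

\bibitem{GS} G. Gudendorf and J. Segers. Extreme-value copulas. In \emph{Copula Theory and Its Applications}, 127--145. Springer, 2010.

\bibitem{GHW} D. Gueye, S. Helali and M. Wade. Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867, 2026.

\bibitem{HH} J.~J. Heckman and B.~E. Honor\'e. The identifiability of the competing risks model. \emph{Biometrika} 76 (1989), 325--330.

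\bibitem{HLW} M. Hiabu, S.~M.~S. Lo and R.~A. Wilke. Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465, 2023.

\bibitem{HLM} B.~E. Honor\'e and A. Lleras-Muney. Bounds in competing risks models and the war on cancer. \emph{Econometrica} 74 (2006), 1675--1698.

\bibitem{Lee} S. Lee. Identification of a competing risks model with unknown transformations of latent failure times. \emph{Biometrika} 93 (2006), 996--1002.

\bibitem{LL} S. Lee and A. Lewbel. Nonparametric identification of accelerated failure time competing risks models. \emph{Econometric Theory} 29 (2013), 905--919.

\bibitem{LW} S.~M.~S. Lo and R.~A. Wilke. A single risk approach to the semiparametric copula competing risks model. arXiv:2205.06087, 2022.

\bibitem{McFadden} D. McFadden. Modelling the choice of residential location. In \emph{Spatial Interaction Theory and Planning Models}, 75--96. North-Holland, 1978.

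\bibitem{Peterson} A.~V. Peterson. Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. \emph{Proc. Natl. Acad. Sci. USA} 73 (1976), 11--13.

\bibitem{SLW} J.-H. Shih, S.~M.~S. Lo and R.~A. Wilke. Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914, 2026.

\bibitem{Stute} W. Stute. The oscillation behavior of empirical processes. \emph{Ann. Probab.} 10 (1982), 86--107.

\bibitem{Tedesco} L. Tedesco. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374, 2026.

\bibitem{Tsiatis} A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72 (1975), 20--22.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Varian} H.~R. Varian. Non-parametric tests of consumer behaviour. \emph{Rev. Econom. Stud.} 50 (1983), 99--110.

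\bibitem{WBV} I. Willems, J. Beyhum and I. Van Keilegom. Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210, 2025.

\bibitem{ZK} M. Zheng and J.~P. Klein. Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82 (1995), 127--138.

\end{thebibliography}

\end{document}
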